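\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ch}[1]{\mathsf{#1}}

\begin{document}

\title{Worst-case Generalization Error of Bayesian Convolutional Neural Network with Skip Connection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian free energy of a Convolutional Neural Network (CNN) with skip connection has an upper bound whose leading coefficient depends only on the number $d^*$ of parameters of the data generating network. If the generalization error has an asymptotic expansion, it inherits this independence from overparametrization. We show that the expansion can fail, and we determine what holds without it. For a learning network with $d$ parameters and sample size $n$, the average generalization error is eventually at most $1.21\sqrt{d^*d}\,\log n/n$. Conversely, we construct one data distribution on which every network in an infinite family of residual CNNs has error at least $c_0\sqrt{d^*d}\,\log n/n$ for infinitely many $n$, where $c_0>0$ is an absolute constant. Thus redundant filters and blocks can increase the generalization error by an arbitrarily large factor while the free energy bound remains valid.
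\end{abstract}
\begin{keywords}
Learning theory; Convolutional Neural Network; Bayesian Learning; Generalization Error; Overparametrization
\end{keywords}

\section{Introduction}

CNNs with skip connection \cite{He} are usually much larger than their tasks require. Singular learning theory offers an explanation of why this need not harm Bayesian learning. In analytic models the average free energy is $nS+\lambda\log n+o(\log n)$ and the average generalization error is $\lambda/n+o(1/n)$, where $\lambda$ can be far smaller than the number of parameters \cite{Watanabe}.

ReLU networks are not analytic. Nagayasu and Watanabe bounded their free energy directly, first for fully connected networks \cite{NW1} and then for CNNs \cite{NW}. With skip connection the coefficient in their bound is $d^*/2$, whatever the size of the learning network, and the only assumption on the inputs is bounded support. They deduced the bound $d^*/(2n)+o(1/n)$ for the generalization error under the hypothesis that it has an asymptotic expansion. They concluded that overparametrization does not harm generalization.

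Without that hypothesis, a free energy bound controls the error averaged over the sample sizes $1,\dots,n$ \cite{Barron,YB}. It also controls tempered posteriors \cite{Zhang}, for which Wang and Yang \cite{WY} recently obtained a bound of order $\lambda\log n/n$ for ReLU networks. For the ordinary posterior at a given $n$, the usual entropy arguments \cite{GGV} give the order $d\log n/n$, where $d$ is the size of the learning network. In the other direction, it is known that Bayesian model selection and averaging can lose a logarithmic factor by keeping a small model for too long \cite{Yang,EGR}. In those examples the true distribution varies with $n$ or the model is nonparametric.

In this paper we show that, for a fixed data distribution, the worst-case order is
\[
\sqrt{d^*d}\;\frac{\log n}{n}.
\]
The upper bound holds whenever the free energy bound does. The lower bound is an example within the assumptions of \cite{NW}, and it relies on weight sharing and Global Average Pooling. The free energy theorem of \cite{NW} is therefore not contradicted, but the hypothesis in its statement on generalization cannot be removed.

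Section \ref{s:cnn} describes the networks and Section \ref{s:bayes} the Bayesian quantities. Section \ref{s:main} states the theorems and Section \ref{s:ex} constructs the example. Sections \ref{s:disc} and \ref{s:concl} contain the discussion and the conclusion. The proofs are in Appendix \ref{s:proof}.

\section{Convolutional Neural Network}\label{s:cnn}

We use the networks of \cite{NW}. The input is $f^{(1)}=x\in\RR^{L_1\times L_2\times H_1}$, and $L=L_1L_2$ is the number of pixels. The convolution has a $3\times3$ kernel, stride one and zero padding:
\begin{align*}
\mathrm{Conv}(f,w)_{l_1,l_2,h}=\sum_{h'}\sum_{i,j=-1}^{1}f_{l_1+i,l_2+j,h'}\,w_{i,j,h',h}.
\end{align*}
Let $\sigma$ be the ReLU. A layer without skip connection and a layer which closes a block of length two are
\begin{align}
f^{(k)}&=\sigma(\mathrm{Conv}(f^{(k-1)},w^{(k)})+b^{(k)}),\label{e:plain}\\
f^{(k)}&=\sigma(\mathrm{Conv}(f^{(k-1)},w^{(k)})+b^{(k)}+f^{(k-2)}),\label{e:skip}
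\end{align}
where each filter has one bias shared by all pixels. The convolutional layers are followed by Global Average Pooling, fully connected ReLU layers and a softmax. We write $w\in\RR^d$ for all weights and biases together, and $p(y|x,w)$ for the output.

The upper bound applies to all networks of this kind, with blocks of any length or without skip connection. For the lower bound we use a family $\mathrm{CNN}(H,M)$ with $H_1=7$ input channels, $H$ filters in each convolutional layer and $M$ blocks. Layer $2$ and the inner layers $3,5,\dots,2M+1$ are given by \eqref{e:plain}. The closing layers $4,6,\dots,2M+2$ are given by \eqref{e:skip}. The pooling is followed by one hidden unit and a softmax on the labels $y=\pm1$. Thus
\begin{align}
U_w(x)&=u_0+\frac1L\sum_{l_1,l_2}\langle u,f^{(2M+2)}_{l_1,l_2}\rangle,\qquad h_w(x)=a\,\sigma(U_w(x))+a_0,\label{e:head}\\
p(y|x,w)&=\frac{\exp(y\,h_w(x)/2)}{2\cosh(h_w(x)/2)},\nonumber
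\end{align}
where $a$ is the difference of the two output weights and $a_0$ is that of the two output biases. The number of parameters is
\begin{align}
d=65H+2M(9H+1)H+5.\label{e:d}
\end{align}

\section{Free energy in Bayesian Learning}\label{s:bayes}

\subsection{Bayesian Learning}

The following assumptions hold throughout. The parameter set is $W=[-R,R]^d$, and the prior density $\varphi$ is bounded above and below by positive constants on $W$. The pairs $(X_i,Y_i)$ are independent with law $q(x)q(y|x)$. The support of $q(x)$ is bounded, and $q(y|x)=p(y|x,w_0)$ for some $w_0\in W$.

The free energy is $F_n=-\log\int\prod_{i=1}^np(Y_i|X_i,w)\varphi(w)\,\mathrm dw$. With $S=-\EE[\log q(Y_1|X_1)]$, put
\[
D_n=\EE[F_n]-nS .
\]
Let $K(w)$ be the Kullback-Leibler divergence from $q(y|x)$ to $p(y|x,w)$, averaged over $q(x)$. The predictive distribution $p^*(y|x)$ is the posterior average of $p(y|x,w)$. The generalization error and the Gibbs error are
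\begin{align*}
G_n=\int q(x)\sum_yq(y|x)\log\frac{q(y|x)}{p^*(y|x)}\,\mathrm dx,\qquad
G'_n=\int K(w)\,p(w|X^n,Y^n)\,\mathrm dw .
\end{align*}
Since $p^*$ is a ratio of successive marginal likelihoods,
\begin{align}
\EE[G_n]=D_{n+1}-D_n.\label{e:incr}
\end{align}

\subsection{Asymptotic property of Free energy and Generalization error}

For a CNN with skip connection which contains a data generating network with $d^*$ parameters, the bound of \cite[Theorem 4.2]{NW} is
\begin{align}
D_n\le\frac{d^*}{2}\log n+C.\label{e:NW}
\end{align}
To measure the errors without assuming an expansion, we define
\[
\Lambda=\limsup_{n\to\infty}\frac{n\,\EE[G_n]}{\log n},\qquad
\Lambda'=\limsup_{n\to\infty}\frac{n\,\EE[G'_n]}{\log n}.
\]
The network, the prior and the data distribution are fixed in these limits. Any bound $\EE[G_n]=O(1/n)$ would imply $\Lambda=0$.

\section{Main Theorem}\label{s:main}

\begin{theorem}[Upper bound]\label{t:upper}
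Consider a CNN with $d$ parameters, with or without skip connection. If $D_n\le\lambda\log n+C$ for all $n$, where $\lambda>0$, then
\[
\Lambda\le\sqrt{\lambda\Lambda'},\qquad \Lambda'\le(\sqrt\lambda+\sqrt d)^2 .
\]
In particular $\Lambda\le\lambda+\sqrt{\lambda d}$.
\end{theorem}

\begin{theorem}[Lower bound]\label{t:lower}
Let $m_0=1404$ and $c_0=1/7200$. Fix $R\ge6$, $L_1\ge1$, $L_2\ge52$ and $m\ge m_0$. There are a probability density $q(x)$ supported in $[-4,4]^{L_1\times L_2\times7}$ and a data generating network of type $\mathrm{CNN}(m+1,0)$, with $d^*=65m+70$ parameters, which have the following property. For every learning network $\mathrm{CNN}(H,M)$ with
\begin{align}
H\ge3m,\qquad 2\le M\le (L_2-20)/16,\label{e:range}
\end{align}
and every prior as in Section \ref{s:bayes}, the free energy bound \eqref{e:NW} holds and
\[
\Lambda\ge c_0\sqrt{d^*d}.
\]
For any integer $s\ge0$, the same holds with a density of class $C^s$ if $m_0$ and $c_0$ are replaced by positive constants depending only on $s$ and $L$.
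\end{theorem}

The same data distribution serves all the learning networks in \eqref{e:range}. Taking $\lambda=d^*/2$ in Theorem \ref{t:upper} and using $d^*\le d$, we see that both theorems are sharp up to absolute constants.

\begin{corollary}\label{c:sharp}
For the data distribution and the learning networks of Theorem \ref{t:lower},
\[
c_0\sqrt{d^*d}\le\Lambda<1.21\sqrt{d^*d},\qquad 2c_0^2\,d\le\Lambda'\le3d .
\]
\end{corollary}

The data generating network has no block, like the one in the experiment of \cite{NW}. If a block is wanted, one can add a block with a single inner filter and zero parameters. This multiplies $d^*$ by less than two.

\section{Example}\label{s:ex}

\subsection{Data generating network}

Write the seven channels of a pixel as $(v,z,\tau,\xi)\in\RR\times\RR^2\times\RR\times\RR^3$. Let $\nu_j=(\cos\frac{2\pi j}{m},\sin\frac{2\pi j}{m})$ for $1\le j\le m$, and fix $\eta\in(0,1/2)$ with $(1+3\eta)\cos\frac{2\pi}{m}<1$. For $\theta\in[1,1+\eta]^m$, the true logit is $h^*=\sigma(U^*)$, where
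\begin{align}
L\,U^*(x)=\sum_{\text{pixels}}\Big(\sigma(v-1)-\sum_{j=1}^m\sigma(\langle\nu_j,z\rangle-\theta_j)\Big)-3.\label{e:true}
\end{align}
The last $m$ filters vanish when $z$ lies in a polygon with $m$ sides. The value of $\theta$ is chosen in Lemma \ref{l:theta}. Almost every value is suitable.

\subsection{Input distribution}

A \emph{patch} $[t,z,\tau,\xi]$ is a row of three pixels. Its left pixel is $(2+t,z,\tau,0)$, its middle pixel is zero, and its right pixel is $(0,0,0,\xi)$. A triple of patches denotes the image which has these patches in its first row, centered at the columns $i\lfloor L_2/4\rfloor$, $i=1,2,3$, and is zero elsewhere. Let $\Pi=[0,0,0,0]$.

Fix an integer $\alpha\ge3$. It equals $3$ unless a smooth density is required. The distribution is built in stages $k=1,2,\dots$. Each stage is assigned a pair $(H,M)$ satisfying \eqref{e:range}, and every such pair is assigned to infinitely many stages. For the pair of stage $k$, put
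\[
P=\lfloor H/2\rfloor,\qquad Q=(M-1)H,\qquad J=\lfloor PQ/m\rfloor .
\]
The stage consists of $mJ$ \emph{cycles} $c$, with $J$ cycles for each side $j$. It uses a number $\beta\in(0,1/2)$ and points $\xi_c\in[1,2]^2\times[2,3.1]$ with distinct projections to the first two coordinates. These are specified in Appendix \ref{a:notation} and \ref{a:before}. After them we choose a large integer $N=N_k$, and put
\[
\varepsilon=N^{-3},\quad \rho=\rho_k=(N+1)\varepsilon,\quad \tau_k=2-2^{-k},\quad \xi_{c,i}=\xi_c+(0,0,\beta i/N).
\]
We always require $N_k\ge10\cdot2^k$ and $\rho_k\le\eta/2$. A cycle $c$ of side $j$ uses the patches
\[
A_i=[-i\varepsilon,0,\tau_k,\xi_{c,i}],\qquad B_i=[i\varepsilon,0,-\tau_k,\xi_{c,i}],\qquad \Gamma_j(t)=[\rho/2,t\nu_j,0,0],
\]
and consists of the $2(N+1)$ images in Table \ref{tab}.

\begin{table}[h]
\caption{The images of one cycle of side $j$ ($1\le i\le N$)}\label{tab}
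\centering
\begin{tabular}{llcc}
\hline
type & image & $L\,U^*$ & mass\\
\hline\hline
light & $x_i=(A_{i-1},B_i,\Pi)$ & $\varepsilon$ & $N^{-\alpha}$\\
light & $x_0=(A_N,\Gamma_j(\theta_j-\rho),\Gamma_j(\theta_j-\rho))$ & $\varepsilon$ & $N^{-\alpha}$\\
heavy & $x'_i=(A_i,B_i,\Pi)$ & $0$ & $N^{1-\alpha}$\\
heavy & $x'_0=(A_0,\Gamma_j(\theta_j+2\rho),\Gamma_j(\theta_j-4\rho))$ & $-\rho$ & $N^{1-\alpha}$\\
\hline
\end{tabular}
\end{table}

The \emph{cell} of an image is the cube of half-side $N^{-9}$ around it. The mass in the table is spread over the cell by a rescaled copy of a fixed smooth bump function. Stage $k$ has total mass $\pi_k=mJ(N+1)^2N^{-\alpha}$. With $N_0=1$, we take $N_k>N_{k-1}$ so large that
\begin{align}
\pi_k\le2^{-k-1}N_{k-1}^{-\alpha-7}.\label{e:mass}
\end{align}
The remaining mass is put on a cell of half-side $1/10$ around $(\Pi,\Pi,\Pi)$, which is stage $0$. All cells are disjoint. This defines $q(x)$.

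\section{Discussion}\label{s:disc}

\subsection{Difference between Free energy and Generalization error}

By \eqref{e:incr} and \eqref{e:NW}, $\liminf_n n\EE[G_n]\le d^*/2$, and the set of $n$ with $n\EE[G_n]>t$ has upper logarithmic density at most $d^*/(2t)$. The learning curve of the example therefore has rare but high peaks. The free energy bounds the area of a peak, while overparametrization makes the peak narrow.

The square root can be understood informally as follows. A network which has not located side $j$ of the polygon must make an error in every cycle of that side. However, its redundant parameters let it choose the place of the error separately in each of about $d$ cycles. Up to a critical sample size $n_-$, each cycle has a light cell whose noisy labels favor the error, and making the errors there costs almost no free energy. At the sample size $(1+\gamma)^2n_-$ the cost is about $\gamma^2\log N$ per cycle, as in the freezing transition of Derrida's random energy model \cite{Derrida}. Locating all the sides costs about $d^*\log N$. The free energy therefore rises by this amount within a relative window $\gamma\approx\sqrt{d^*/d}$.

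\subsection{Comparison to tempered posteriors}

For a sufficiently small inverse temperature, the Gibbs error is bounded at the order $\lambda\log n/n$ in terms of the free energy coefficient \cite{Zhang,WY}. Corollary \ref{c:sharp} shows that no bound depending only on $\lambda$ holds at inverse temperature one. There the Gibbs error reaches the order $d\log n/n$ which is suggested by counting all the parameters.

\subsection{Scope of the example}

The example has one hidden unit after the pooling, and its images are wider than the receptive field. So the width is unrestricted for a fixed image size, whereas the depth can grow only in proportion to the image width. The number $d^*$ does not depend on the image size. The density has structure at infinitely many scales, and the peaks occur at very large sample sizes. We make no claim that they occur for simple input distributions such as the uniform one.

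\section{Conclusion}\label{s:concl}

We determined the worst-case order of the Bayesian generalization error of CNNs with skip connection over input distributions with bounded support. It is $\sqrt{d^*d}\,\log n/n$, and that of the Gibbs error is $d\log n/n$. A bound on the generalization error which is independent of overparametrization and holds at all large sample sizes needs further assumptions. Finite smoothness of the input density is not enough.

\appendix

\section{Proof of main theorem}\label{s:proof}

\subsection{Inequalities}

Put
\[
r(w;x,y)=\frac{p(y|x,w)}{q(y|x)},\qquad \ell_n(w)=\sum_{i=1}^n\log r(w;X_i,Y_i),\qquad Z^0_n=\int e^{\ell_n(w)}\varphi(w)\,\mathrm dw .
\]
Then $D_n=-\EE[\log Z_n^0]$. For $w\in W$ and bounded $x$, the function $\log r$ and all pre-activations are bounded and Lipschitz in $(w,x)$.

Let $\mu$ be the joint law of a true sample of size $n$ and a parameter drawn from its posterior. We write $\langle\cdot\rangle$ for the expectation under $\mu$. Let $I_n$ be the average divergence of the posterior from the prior. The posterior density is $e^{\ell_n}\varphi/Z^0_n$, so
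\begin{align}
\langle\ell_n\rangle=I_n-D_n.\label{e:ID}
\end{align}

\begin{lemma}\label{l:crude}
There is a constant $C$ such that $-\log Z_n^0\le d\log n+C$ for every sample, and $I_n\le d\log n+C$.
\end{lemma}
\begin{proof}
On a cube of side $1/n$, the function $\ell_n$ varies by $O(1)$. Hence there is $c_1>0$ with $Z^0_n\ge c_1n^{-d}e^{\ell_n(w)}$ for every $w\in W$. The choice $w=w_0$ gives the first claim. The same inequality bounds the ratio of the posterior to the prior by $n^d/c_1$, which gives the second.
\end{proof}

For $\omega>0$, let $W_\omega$ be the set of $w$ such that $|\log r(w;x,y)|<\omega$ for all $y$ and all $x$ in the support of $q(x)$.

\begin{lemma}\label{l:local}
For each $\omega>0$, the probability $\mu(w\notin W_\omega)$ is exponentially small in $n$.
\end{lemma}
\begin{proof}
The set $W\setminus W_\omega$ is compact. If $K(w)=0$, then $r=1$ on the support by continuity. Hence $K\ge K_0$ on $W\setminus W_\omega$ for some $K_0>0$. Apply Hoeffding's inequality on a fixed, sufficiently fine finite net of this set. By the Lipschitz property, $\ell_n\le-nK_0/2$ on the whole set, except with exponentially small probability. In that case its posterior mass is $O(n^de^{-nK_0/2})$ by Lemma \ref{l:crude}.
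\end{proof}

Let $\EE_q$ and $\EE_w$ be the expectations over one pair $(x,y)$ with law $q(x)q(y|x)$ and $q(x)p(y|x,w)$, respectively. For $t>0$ define
\[
\Phi_0(w)=\log\EE_q\big[e^{t(\log r+K(w))}\big],\qquad \Phi_1(w)=\log\EE_w\big[e^{t(1/r-1)}\big].
\]

\begin{lemma}\label{l:mgf}
Fix $t,\zeta>0$. For $i=0,1$ we have $\langle n\Phi_i\rangle\le(1+\zeta)t^2\,n\EE[G'_n]+o(1)$.
\end{lemma}
\begin{proof}
For $w\in W_\omega$,
\[
K(w)=\EE_q[r-1-\log r]=(\tfrac12+O(\omega))\,\EE_q[(\log r)^2].
\]
The variable $\log r+K$ under $\EE_q$ and the variable $1/r-1$ under $\EE_w$ have mean zero and size $O(\omega)$. Their variances are at most $(1+O(\omega))\EE_q[(\log r)^2]$. Expanding the exponential gives $\Phi_i\le(1+\zeta)t^2K$ on $W_\omega$ for small $\omega$. On the rest of $W$ the function $\Phi_i$ is bounded, and Lemma \ref{l:local} applies.
\end{proof}

\subsection{Upper Bound}

We use the Donsker-Varadhan inequality in the following form. If $\mu'$ is a probability measure and $\int e^g\,\mathrm d\mu'=1$, then $\langle g\rangle\le\KL(\mu\|\mu')$. Its first application below is the usual one in PAC-Bayes theory, see \cite{Zhang}. The second is combined with the leave-one-out identity of \cite{GDC}.

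\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $\mu_0$ be the product of the prior and the true law of the sample. Then $\KL(\mu\|\mu_0)=I_n$. Take $g=t(\ell_n+nK)-n\Phi_0$. By \eqref{e:ID} and Lemma \ref{l:mgf},
\[
t\big(I_n-D_n+n\EE[G'_n]\big)\le I_n+(1+\zeta)t^2\,n\EE[G'_n]+o(1).
\]
For $0<t<1$ and small $\zeta$, we rearrange and use $I_n\le d\log n+C$. Letting $n\to\infty$ and then $\zeta\to0$ gives
\[
\Lambda'\le\frac dt+\frac{\lambda}{1-t}.
\]
The minimum over $t$ is $(\sqrt d+\sqrt\lambda)^2$.

Next let $\mu_1$ be the law under which $w$ is drawn from the prior and the sample is drawn from $q(x)p(y|x,w)$. Then $\mathrm d\mu/\mathrm d\mu_1=1/Z_n^0$, so $\KL(\mu\|\mu_1)=D_n$. Put $r_i=r(w;X_i,Y_i)$ and take $g=t\sum_i(1/r_i-1)-n\Phi_1$. By symmetry,
\begin{align}
t\,n\langle1/r_n-1\rangle\le D_n+(1+\zeta)t^2\,n\EE[G'_n]+o(1).\label{e:planted}
\end{align}

Let $r^*=Z_n^0/Z^0_{n-1}$. This is $p^*(Y_n|X_n)/q(Y_n|X_n)$, where $p^*$ is formed from the first $n-1$ pairs, so $\EE[r^*]=1$. Given all $n$ pairs, the posterior average of $1/r_n$ is $1/r^*$. Therefore
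\[
\langle1/r_n-1\rangle=\EE\Big[\frac{(r^*-1)^2}{r^*}\Big],\qquad \EE[G_{n-1}]=\EE[r^*-1-\log r^*].
\]
The variable $\log r^*$ is bounded. By Lemma \ref{l:local} and Markov's inequality, $|\log r^*|\le2\omega$ except with exponentially small probability. The ratio of the second integrand to the first tends to $1/2$ as $r^*\to1$. Taking $\omega$ small, we get
\[
n\EE[G_{n-1}]\le\frac{1+\zeta}{2}\,n\langle1/r_n-1\rangle+o(1).
\]
Together with \eqref{e:planted}, this gives $\Lambda\le\frac12(\lambda/t+t\Lambda')$ for every $t>0$. Hence $\Lambda\le\sqrt{\lambda\Lambda'}$.
\end{proof}

\subsection{Notations of parameters}\label{a:notation}

From here to the end of Appendix \ref{a:after}, we fix a stage $k$, its network $\mathrm{CNN}(H,M)$ and all earlier stages. The prior is uniform on $W$, and $N=N_k\to\infty$.

The later stages are not yet chosen. We therefore allow $q(x)$ to be any distribution on $[-4,4]^{7L}$ which is as described on the cells of stage $k$, and which has mass at most $N^{-\alpha-7}$ outside the cells of stages $0,\dots,k$. By \eqref{e:mass}, the final distribution is of this kind. Constants and $o(1)$ terms may depend on everything fixed before $N$, but they are uniform in $w$ and in such $q(x)$.

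Put $\Delta=\varepsilon/L$, which is the true logit at a light image, and
\[
n(t)=\big\lceil 8t^2N^\alpha\Delta^{-2}\log N\big\rceil .
\]
Thus $\log n(t)=(\alpha+6+o(1))\log N$. For a sample of size $n(t)$ and a cell $b$ of stage $k$, let $n_b$ be the number of inputs in $b$ and let $\bar Y_b$ be the mean of their labels.

We call the inputs \emph{regular} if they all lie in cells of stages $0,\dots,k$ and each $n_b$ is within a factor $1\pm1/N$ of its mean. There are $O(N)$ cells in stage $k$, and each has mean count at least of order $N^6$. By Chebyshev's inequality and $n(t)N^{-\alpha-7}\to0$, the inputs are regular with probability $1-o(1)$. For regular inputs,
\begin{align}
\frac{n_b\Delta^2}{8}=(1+o(1))\times
\begin{cases}t^2\log N&(b\text{ light}),\\ t^2N\log N&(b\text{ heavy}).\end{cases}\label{e:count}
\end{align}

We now define a reference parameter $w^\circ$. Choose $\kappa>0$ with
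\[
10(M+1)\kappa\le\min\{2^{-k},\,1/Q,\,\rho_1,\dots,\rho_{k-1}\},
\]
and put $\bar\tau=(\tau_{k-1}+\tau_k)/2$. Every weight not mentioned below is $0$, and every convolutional bias not mentioned is $-\kappa$. A channel of layer $2$ keeps its name along the skip connections. A superscript $\leftarrow$ denotes the value at the neighboring pixel on the left.

\medskip\noindent(1) Layer $2$ contains the $m+P+7\le H$ channels
\begin{align*}
&\ch V=\sigma(v-1),\qquad \ch G_j=\sigma(\langle\nu_j,z\rangle-\theta_j-\kappa),\qquad \ch T_\pm=\sigma(\pm\tau-\bar\tau),\qquad \ch O_\pm=\sigma(-\kappa),\\
&\ch E_p=\sigma\big(\xi_1-1-\tfrac{p-1/2}{P}\big)\ \ (1\le p\le P),\qquad \ch F=\sigma(\xi_2-1),\qquad \ch S=\sigma(\xi_3-1).
\end{align*}
(2) The $Q$ inner filters of the first $M-1$ blocks are $\ch D_l=\sigma(\ch F-\frac{l-1/2}{Q})$, $1\le l\le Q$. Each is added to $\ch S$ with weight $1/Q$ in the closing layer of its block.

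\medskip\noindent(3) The last block has the inner filters $\ch Z=\sigma(\ch S-2)$ and $\ch T'_\pm=\sigma(\ch T_\pm^\leftarrow-\kappa)$. Its closing layer replaces $\ch O_\pm$ by
\[
\sigma\big(\ch O_\pm+2\rho-\ch Z-(\ch T'_\pm)^\leftarrow\big),
\]
and has bias $-5$ in the channels $\ch T_\pm,\ch E_p,\ch F,\ch S$.

\medskip\noindent(4) The weight $u$ is $1$ on $\ch V,\ch O_+$ and $-1$ on $\ch G_j,\ch O_-$. The output weights are $(1,0)$ and the output biases are $0$, so that $h_w=\sigma(U_w)$. Finally
\begin{align}
u_0=-3(1+b_{\ch V})/L,\label{e:u0}
\end{align}
where $b_{\ch V}$ is the sum of the biases of $\ch V$ in the $M$ closing layers.

\medskip
The following $155$ coordinates are called \emph{tuned}:
\begin{itemize}
\item the $64$ parameters of $\ch V$ in layer $2$;
\item the $81$ weights from $\ch Z,\ch T'_\pm$ to $\ch V,\ch O_\pm$, and the two biases of $\ch O_\pm$, in the last closing layer;
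\item the three entries of $u$ on $\ch V,\ch O_\pm$, the bias $u_0$, and the four output parameters.
\end{itemize}
The other coordinates are \emph{free}. Their reference values do not depend on $N$.

\medskip\noindent{\bf Definition}. $\Omega_\delta$ is the set of parameters whose free coordinates are within $\delta$ of those of $w^\circ$, whose bias $u_0$ is given by \eqref{e:u0}, and whose other tuned coordinates equal those of $w^\circ$. Volume in $\Omega_\delta$ means Lebesgue measure in the free coordinates.

\medskip
This follows the method of essential parameter sets in \cite{NW1,NW}. Here, however, many of the free coordinates belong to active filters.

It remains to specify the points $\xi_c$. Let $\psi(w,\xi)$ be the value of $\ch S$ in layer $2M$ when the network is applied to the single pixel $(0,0,0,\xi)$, so that only the central kernel entries act. Identify the cycles with $mJ$ distinct pairs $c=(p,l)\in\{1,\dots,P\}\times\{1,\dots,Q\}$. Put $\xi_c=(1+p/P,\,1+l/Q,\,\xi_3)$, where $\xi_3$ solves $\psi(w^\circ,\xi_c)=2$. For $\xi_3\ge2$ we have
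\[
\psi(w^\circ,\xi_c)=\xi_3-1+\frac1Q\sum_{l'}\ch D_{l'}-(M-1)\kappa,
\]
and $0\le\ch D_{l'}\le1$ does not depend on $\xi_3$. Hence there is a solution in $[2,3.1]$.

\subsection{Free energy before the jump}\label{a:before}

For an input $x$ in a cell, let $\Sigma(x)$ be the sum of $v-2$ over the three left pixels.

\begin{lemma}\label{l:forward}
There is $\delta>0$, independent of $\beta$ and $N$, such that the following holds for large $N$ and all $w\in\Omega_\delta$. On the cells of earlier stages, $h_w=h^*$. On the cells of stage $k$,
\begin{align}
L\,U_w(x)=\Sigma(x)-\sum_{\text{patches }A_i}\sigma(2\rho-\ch Z)+\sum_{\text{patches }B_i}\sigma(2\rho-\ch Z).\label{e:forward}
\end{align}
The sums are over the patches of the image. In each term $\ch Z$ is evaluated at the right pixel of the patch, where it equals $\sigma(\psi(w,\xi_{c,i})-2+O(N^{-9}))$.
\end{lemma}
\begin{proof}
At $w^\circ$, on the cells of stages $0,\dots,k$, only the following units can be nonzero.
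\begin{itemize}
\item In layers $2,\dots,2M$: $\ch V$ at left pixels; $\ch G_j$ at the left pixel of a patch $\Gamma_j(\theta_j+2\rho_{k'})$ of a stage $k'<k$; $\ch T_+$ and $\ch T_-$ at the left pixels of the patches $A_i$ and $B_i$ of stage $k$, respectively; and $\ch E_p,\ch F,\ch S,\ch D_l$ at right pixels.
\item In layer $2M+1$: $\ch Z$ at right pixels; and $\ch T'_+$ and $\ch T'_-$ at the middle pixels of the patches $A_i$ and $B_i$ of stage $k$, respectively. These values of $\ch T'_\pm$ exceed $2^{-k}/3$.
\item In layer $2M+2$: $\ch V$ and $\ch G_j$ at the same pixels as before, and $\ch O_\pm$ at any pixel.
\end{itemize}
For the last item we used that $\ch T_\pm,\ch E_p,\ch F,\ch S$ are smaller than $4.5$ in layer $2M$. For large $N$, every unit outside this list has pre-activation at most $-\kappa/2$. By the Lipschitz property, the list remains valid on $\Omega_\delta$ for a small $\delta$ independent of $\beta$ and $N$. Likewise the listed values of $\ch T'_\pm$ remain above $2^{-k}/4>2\rho$.

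Let $w\in\Omega_\delta$. In the first $M-1$ blocks, all inner units in the $3\times3$ neighborhood of a left pixel vanish. In the last block, the weights from $\ch Z,\ch T'_\pm$ to $\ch V$ are tuned to zero. So the final value of $\ch V$ at a left pixel is exactly $v-1+b_{\ch V}$. By \eqref{e:u0}, $\ch V$ and $u_0$ together contribute $\Sigma(x)$ to $L\,U_w$.

The final values of $\ch O_\pm$ are exactly $\sigma(2\rho-\ch Z-(\ch T'_\pm)^\leftarrow)$. They cancel except at the right pixels of the patches $A_i$ and $B_i$ of stage $k$. At the former $\ch O_+=0$, and at the latter $\ch O_-=0$. This proves \eqref{e:forward}. At the center of a cell, the neighbors of a right pixel vanish in the input and in layers $2,\dots,2M$. Hence $\ch S=\psi(w,\xi_{c,i})$ there in layer $2M$. Moving within the cell changes this value by $O(N^{-9})$.

On a cell of an earlier stage $k'$, we have $L\,U_w=\Sigma=L\,U^*$, unless it is the cell of an image $x'_0$. On such a cell $U^*<0$ and $\Sigma\le1.1\rho_{k'}$, while the final value of $\ch G_j$ at $w^\circ$ is at least $1.8\rho_{k'}$. After decreasing $\delta$, we have $U_w<0$ there too, so both logits vanish.
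\end{proof}

The next lemma shows that the place of the error can be chosen independently in all cycles, without tuning any more coordinates. That $M$ layers of width $H$ can move about $MH^2$ breakpoints independently is familiar from approximation theory \cite{DDFHP}.

\begin{lemma}\label{l:pattern}
There are $\beta\in(0,1/2)$ and $c_2>0$ such that the following holds for large $N$. For every choice of indices $i_c\in\{1,\dots,N\}$, one for each cycle, there is a subset of $\Omega_\delta$ of volume at least $c_2N^{-mJ}$ on which
\begin{itemize}
\item $h_w=0$ on the cell of the light image $x_{i_c}$ of each cycle $c$;
\item $h_w=h^*$ on all other cells of stages $0,\dots,k$.
\end{itemize}
\end{lemma}
\begin{proof}
No pre-activation in the computation of $\psi(w^\circ,\xi_c)$ is zero. Thus $\psi$ is a polynomial near $(w^\circ,\xi_c)$, and $\partial\psi/\partial\xi_3=1$ at this point. The function $\psi$ does not involve $N$. By the implicit function theorem, the equation $\psi(w,\xi_c+(0,0,s))=2$ has a smooth local solution $s=s_c(w)$ with $s_c(w^\circ)=0$.

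Let $c=(p,l)$. At $w^\circ$, the derivative of $\psi(w,\xi_c)$ with respect to the central weight from $\ch E_{p'}$ to $\ch D_{l'}$ is $Q^{-1}\ch E_{p'}\,1\{\ch D_{l'}>0\}$, where $\ch E_{p'}$ is taken at the input of the block of $\ch D_{l'}$. This is positive if $p'\le p$ and $l'\le l$, and it is zero otherwise. In lexicographic order these derivatives form a triangular matrix with positive diagonal. The weights concerned are free, so $w\mapsto(s_c(w))_c$ is a submersion at $w^\circ$ in the free coordinates.

Complete this map to a local diffeomorphism. We obtain $\beta\in(0,1/2)$, $c_3>0$ and a neighborhood of $w^\circ$ in $\Omega_\delta$ with two properties. First, $\partial\psi/\partial\xi_3\ge1/2$ at $\xi_c+(0,0,s)$ for $|s|\le\beta$. Second, the preimage in this neighborhood of any box in $[-\beta,\beta]^{mJ}$ has volume at least $c_3$ times that of the box.

Take the preimage of the box
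\[
\beta(i_c-\tfrac23)/N\le s_c\le\beta(i_c-\tfrac13)/N\qquad\text{for all }c.
\]
On it, $\psi(w,\xi_{c,i})-2$ is at most $-\beta/(6N)$ for $i<i_c$ and at least $\beta/(6N)$ for $i\ge i_c$. Since $\rho=O(N^{-2})$, the term $\sigma(2\rho-\ch Z)$ of the patch $A_i$ or $B_i$ equals $2\rho\,1\{i<i_c\}$.

By \eqref{e:forward}, $L\,U_w=\Sigma-2\rho$ on the cells of $x_{i_c}$ and $x'_0$. This is negative, so $h_w=0$ there. On the cell of $x'_0$ we also have $h^*=0$. On the other cells of stage $k$, the terms of the patches vanish or cancel, and $L\,U_w=\Sigma=L\,U^*$. The earlier stages are covered by Lemma \ref{l:forward}.
\end{proof}

\begin{lemma}\label{l:before}
Let $n_-=n(1)$. For large $N$, we have $D_{n_-}\le(155(\alpha+6)+1)\log N$.
\end{lemma}
\begin{proof}
Put $\gamma_0=1/(4mJ)$ and condition on regular inputs. On a light cell $b$, the labels are independent, with means $\Delta/2+O(N^{-9})$ and variances $1-o(1)$. By \eqref{e:count}, the level $\gamma_0\Delta/2$ lies $(1-\gamma_0+o(1))\sqrt{2\log N}$ standard deviations below the mean of $\bar Y_b$. The error in the Berry-Esseen theorem is $O(n_b^{-1/2})=O(N^{-3})$. Hence
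\[
\Pr(\bar Y_b\le\gamma_0\Delta/2)=N^{-(1-\gamma_0)^2+o(1)}.
\]
Different cells are conditionally independent. So, with probability $1-o(1)$, every cycle $c$ has an index $i_c\in\{1,\dots,N\}$ whose light cell satisfies $\bar Y_b\le\gamma_0\Delta/2$.

Replacing $h^*$ by $0$ on such a cell changes the log likelihood by
\begin{align*}
\sum_{X_i\in b}\Big(\log\cosh\frac{h^*(X_i)}2-\frac{Y_ih^*(X_i)}2\Big)
&=\frac{n_b\Delta^2}{8}-\frac{n_b\Delta\bar Y_b}{2}+o(1)\\
&\ge(1-2\gamma_0-o(1))\log N .
\end{align*}
Thus $\ell_{n_-}\ge(mJ-\frac12-o(1))\log N$ on the set which Lemma \ref{l:pattern} gives for these indices. Let each tuned coordinate vary by $1/n_-$. This changes $\ell_{n_-}$ by $O(1)$ and produces a subset of $W$ of volume at least $c_2N^{-mJ}n_-^{-155}$. Therefore, with probability $1-o(1)$,
\[
-\log Z^0_{n_-}\le155\log n_-+(\tfrac12+o(1))\log N .
\]
By Lemma \ref{l:crude}, whose constant is uniform over inputs in $[-4,4]^{7L}$, the remaining event contributes at most $o(\log N)$ to the expectation.
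\end{proof}

\subsection{Free energy after the jump}\label{a:after}

In this subsection $w$ ranges over all of $W$.

A pixel of layer $2M+2$ depends only on input pixels within distance $2M+1$. By \eqref{e:range}, $\lfloor L_2/4\rfloor\ge4M+5$. Hence a receptive field which meets one patch meets neither another patch nor the left or right padding. By weight sharing and Global Average Pooling, there is a single function $\phi_w$ of a patch such that
\begin{align}
U_w(A,A',A'')=U_w(0)+\phi_w(A)+\phi_w(A')+\phi_w(A'')\label{e:add}
\end{align}
for all patches $A,A',A''$, where $0$ is the zero image.

We say that $w$ \emph{locates} side $j$ if $t\mapsto\phi_w(\Gamma_j(t))$ is not affine on $[\theta_j-4\rho,\theta_j+2\rho]$. This is an open condition on $(w,\theta)$. Let $m_N(w,\theta)$ be the number of sides which $w$ locates. The next lemma averages over the true parameter, in the spirit of Rissanen's lower bound \cite{Rissanen}.

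\begin{lemma}\label{l:theta}
For almost every $\theta\in[1,1+\eta]^m$ and every pair $(H,M)$ in \eqref{e:range},
\[
\liminf_{N\to\infty}\int_WN^{2m_N(w,\theta)}\,\mathrm dw<\infty .
\]
\end{lemma}
\begin{proof}
The function $t\mapsto\phi_w(\Gamma_j(t))$ does not depend on $\theta$. It is piecewise affine, and the number of its breakpoints is bounded in terms of the architecture alone. Fix $w$ and let $\theta$ be uniform. The sides are then located independently, each with probability $O(\rho)=O(N^{-2})$. So the average of $N^{2m_N(w,\theta)}$ over $\theta$ is bounded uniformly in $w$ and $N$. Fubini's theorem and Fatou's lemma give the claim for one pair, and there are countably many pairs.
\end{proof}

The integral in this lemma does not depend on the choices made in any stage. We fix such a $\theta$ before the construction begins. In each stage we take $N$ from an infinite set on which the integral is bounded.

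\begin{lemma}\label{l:cycle}
If $w$ does not locate side $j$, then every cycle of that side satisfies
\[
\min_{0\le i\le N}h_w(x_i)\le\max_{0\le i\le N}h_w(x'_i).
\]
\end{lemma}
\begin{proof}
The patches $A_i$, $B_i$ and $\Pi$ occur equally often in the light and in the heavy images. By \eqref{e:add},
\[
\sum_{i=0}^N\big(U_w(x_i)-U_w(x'_i)\big)=2\phi_w(\Gamma_j(\theta_j-\rho))-\phi_w(\Gamma_j(\theta_j+2\rho))-\phi_w(\Gamma_j(\theta_j-4\rho))=0 .
\]
Hence $\min_iU_w(x_i)\le\max_iU_w(x'_i)$ and $\max_iU_w(x_i)\ge\min_iU_w(x'_i)$. By \eqref{e:head}, $h_w$ is a monotone function of $U_w$. The first inequality gives the claim if this function is nondecreasing, and the second if it is nonincreasing.
\end{proof}

\begin{lemma}\label{l:after}
Let $\gamma=\sqrt{2/J}$ and $n_+=n(1+2\gamma)$. For large $N$ in the set chosen above, we have $D_{n_+}\ge(2m-1)\log N$.
\end{lemma}
\begin{proof}
Put $t=1+2\gamma$. Let $\mathcal A$ be the event that the inputs are regular and that the cells of stage $k$ satisfy
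\[
\bar Y_b\ge\frac{\gamma\Delta}{2t}\quad(b\text{ light}),\qquad |\bar Y_b|\le N^{-1/4}\Delta\quad(b\text{ heavy}).
\]
A label with logit $h$ has mean $\tanh(h/2)$. Given the inputs, Hoeffding's inequality bounds the probability of a one-sided deviation $s$ of $\bar Y_b$ by $\exp(-n_bs^2/2)$.

First consider the true law, given regular inputs. A light cell violates its condition only by a deviation of at least $(1+\gamma-o(1))\Delta/(2t)$. By \eqref{e:count}, this has probability at most $N^{-(1+\gamma)^2+o(1)}$. A heavy cell violates its condition with probability at most $e^{-\sqrt N}$. There are $O(N)$ cells, so $\Pr(\mathcal A)=1-o(1)$.

Now let $\Pr_w$ be the law of a sample from $q(x)p(y|x,w)$. Suppose that $|h_w|>5N^{-1/4}\Delta$ at some heavy image. On its cell the label means have one sign and size at least $2N^{-1/4}\Delta$. Hence $\Pr_w(\mathcal A)\le e^{-\sqrt N}$.

Otherwise, by Lemma \ref{l:cycle}, each cycle of a side which $w$ does not locate has a light cell with label means at most $3N^{-1/4}\Delta$. Given regular inputs, this cell meets its condition with probability at most $N^{-\gamma^2+o(1)}$. We obtain $J(m-m_N(w,\theta))$ such cells, and they are conditionally independent. Since $J\gamma^2=2$, in both cases
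\[
{\Pr}_w(\mathcal A)\le e^{-\sqrt N}+N^{-2m+2m_N(w,\theta)+o(1)} .
\]
By the choice of $N$, it follows that $\int\Pr_w(\mathcal A)\varphi(w)\,\mathrm dw\le N^{-2m+o(1)}$.

The quantity $D_{n_+}$ is the divergence from the true law of the sample to the mixture $\int\Pr_w\varphi(w)\,\mathrm dw$. The data processing inequality, applied to the indicator of $\mathcal A$, gives
\[
D_{n_+}\ge-\Pr(\mathcal A)\log\int{\Pr}_w(\mathcal A)\varphi(w)\,\mathrm dw-\log2\ge(2m-o(1))\log N.\qedhere
\]
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem \ref{t:lower}]
For completeness we first verify \eqref{e:NW} for our networks, by the method of \cite{NW}. Take $m+1$ filters of layer $2$, their entries of $u$, and the output parameters within $n^{-1/2}$ of those of the data generating network. Let the biases of these $m+1$ channels in the closing layers lie in $(0,\frac{1}{M(m+1)})$. Let all other convolutional biases lie in a small fixed neighborhood of $-1$, and all other weights in a small fixed neighborhood of $0$.

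Then all other channels vanish, and each of the $m+1$ channels reaches the pooling shifted by a constant. Take $u_0$ within $n^{-1/2}$ of the value which compensates for these shifts. The resulting set $W_E$ has volume at least a constant times $n^{-d^*/2}$, and $K=O(1/n)$ on it. It also contains a parameter which realizes $q(y|x)$. Jensen's inequality gives
\[
D_n\le-\log\int_{W_E}\varphi(w)\,\mathrm dw+n\sup_{W_E}K\le\frac{d^*}2\log n+C .
\]

Assume now that $m\ge156(\alpha+6)$. Construct the stages in order, taking each $N_k$ so large that \eqref{e:mass} and Lemmas \ref{l:before} and \ref{l:after} hold. Fix a pair $(H,M)$ in \eqref{e:range} and a prior. Replacing the uniform prior by this prior changes $D_n$ by an amount bounded in $n$. Hence every sufficiently late stage assigned to $(H,M)$ satisfies
\[
D_{n_+}-D_{n_-}\ge\big(2m-155(\alpha+6)-2\big)\log N-O(1)\ge m\log N .
\]
Since $\gamma<1/4$, these stages also satisfy $n_+-n_-\le5\gamma n_-$. By \eqref{e:incr}, there is an $n$ with $n_-\le n<n_+$ and
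\[
n\,\EE[G_n]\ge\frac{m\log N}{5\gamma}=\frac{m}{5\gamma(\alpha+6+o(1))}\,\log n .
\]
There are infinitely many such stages.

From $J\ge PQ/(2m)$ we get $m/\gamma\ge\sqrt{mPQ}/2$. By \eqref{e:d}, $d\le19MH^2\le95PQ$, and $d^*\le66m$. Therefore
\[
\Lambda\ge\frac{\sqrt{d^*d}}{800(\alpha+6)} .
\]
The choice $\alpha=3$ gives $m_0=1404$ and $c_0=1/7200$.

For the last assertion take $\alpha=9(7L+s)+2$. The cells of stage $k$ are disjoint, so the density of this stage has $C^s$ norm at most $C\,N_k^{1-\alpha+9(7L+s)}=C/N_k$, where $C$ depends only on $s$ and the bump function. Since $N_k\ge2^k$, the sum over the stages converges in $C^s$.
\end{proof}

\end{document}
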